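# Adding Breakpoints in Nonconvex Piecewise Linear Optimization: Slow Convergence and Undecidability of One Row Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cuts for the SOS2 model of a separable piecewise linear problem are usually derived from its one row relaxations. These relaxations can be strengthened by adding breakpoints at which the cost function does not break. We study how many such breakpoints are needed. When the rows are equations with sufficient slack variables, $T$ segments per variable bring the one row bound within $O(1/T)$ of its limit for continuous costs and within $O(1/\log T)$ for lower semicontinuous costs. An example with fixed charges shows that no placement of the breakpoints improves the second rate. For packing problems with continuous costs, we show that the limit can be transcendental and that it is undecidable whether finitely many breakpoints make the bound equal to the optimal value. Undecidability holds for one fixed system of 21 constraints in 24 variables, even when the bounds are known to converge to the optimal value.

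*Key words:* Piecewise Linear Optimization, SOS2, One Row Relaxations, Fixed Charges, Undecidability

## 1 Introduction

Consider the separable problem

$$
z^*=\min\Big\{\sum_{j\in N}f_j(x_j)\;:\;x\in X_i\quad\forall\, i\in\{1,\dots,m\}\Big\},
$$

where $N=\{1,\dots,n\}$, each $f_j$ is lower semicontinuous and piecewise linear, and $X_i$ is the set of points of the box $\prod_j[0,u_j]$ that satisfy one row

$$
\sum_{j\in N}g_{ij}x_j\le b_i\qquad\text{or}\qquad\sum_{j\in N}g_{ij}x_j=b_i .
$$

We assume that the data are rational, that the problem is feasible and that every variable occurs in some row.

The problem is a *packing problem* if all rows are inequalities and $g\ge0$. It is *elastic* if every row is an equation with its own *slack variables*. These occur in no other row, and can be chosen within their bounds to satisfy the row for any values of the other variables in the box. Shortage and surplus variables are typical examples.

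Keha, de Farias and Nemhauser [10] derived cuts for continuous costs from the one row relaxations of the *SOS2* model, and further families appear in [14]. Vielma, Keha and Nemhauser [12] carried this approach over to lower semicontinuous costs by listing breakpoints twice. Their construction works because a one row relaxation depends on the list of breakpoints and not on the values of $f_j$.

For the same reason, we may list points at which $f_j$ has neither a jump nor a kink. This leaves the LP bound unchanged, but it can strengthen the cuts. We ask how many points must be added to obtain everything that one row cuts can give.

For a choice $D$ of breakpoints, let $z(D)$ be the bound given by *all* valid inequalities for the one row relaxations of the original rows. Let $z_\infty=\sup_D z(D)$, so that $z(D)\le z_\infty\le z^*$.

In Section 2 we describe these bounds by probability distributions. We also show that $T$ segments per variable give $z_\infty-z(D)=O(1/T)$ for packing problems and for elastic problems with continuous costs.

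Section 3 concerns jumps. If all $g_{ij}\in\{0,\pm1\}$, the limit is attained. For elastic problems with lower semicontinuous costs we prove the rate $O(1/\log T)$, and we show that it is best possible even when a single coefficient equals 2 and the others are $0$ or $\pm1$.

Section 4 concerns packing problems with continuous costs. We show that $z_\infty$ can be transcendental, and that no algorithm decides whether $z(D)=z^*$ for some $D$.

Discretization is a known way to strengthen formulations with bounded integer variables [5,7], but there a finest grid exists. For continuous variables, the closest work is on graphical models. Fix and Agarwal [6] approximate the dual of the local marginal relaxation by finite dimensional spaces of functions. Bauermeister et al. [2] obtain a rate of order $1/T$ for pairwise models with metric couplings on an interval. Section 2 adapts that point of view, while Theorem 2 shows that polynomial rates fail in the presence of fixed charges.

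Tilings have been used to prove undecidability for marginals of infinite translation invariant systems; see [13] and its references. Our instances have 24 variables, and their optimal values and limits are known in advance. To our knowledge, neither the logarithmic rate nor the undecidability of finite convergence for these bounds has appeared before.

## 2 *SOS2* model on a grid

As in [12], the value of $f_j$ at an interior breakpoint is the smaller of its one sided limits, a fixed charge is allowed at $0$, and $f_j$ is continuous at $u_j$.

A *grid* $D$ consists of finite sets $D_j\subset[0,u_j]$ containing $0$, $u_j$ and the breakpoints of $f_j$. The added points need not be rational. The *mesh* is the length of the longest segment. For each $j$ we list, in order,

- the pairs $(0,f_j(0))$ and $(0,f_j(0^+))$,
- the pairs $(d,f_j(d^-))$ and $(d,f_j(d^+))$ for each interior point $d\in D_j$,
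- the pair $(u_j,f_j(u_j))$.

Let $(d_j^k,c_j^k)$ be the $k$th entry, and put $x_j(\lambda)=\sum_kd_j^k\lambda_j^k$. The relaxation of row $i$ is

$$
S_i=\Big\{\lambda\ge0\;:\;x(\lambda)\in X_i,\quad \sum_k\lambda_j^k=1\ \text{ and }\ (\lambda_j^k)_k\text{ is SOS2}\quad\forall j\in N\Big\}.
$$

Here *SOS2* means that the support is contained in two adjacent entries. The bound we study is

$$
z(D)=\min\Big\{\sum_{j,k}c_j^k\lambda_j^k\;:\;\lambda\in\bigcap_{i=1}^m\operatorname{conv}(S_i)\Big\}.
$$

### 2.1 Consistent Families

For a finite subset $F$ of an interval that contains its endpoints, let $A(F)$ be the space of functions that are affine between consecutive points of $F$. Their values on $F$ are arbitrary. The continuous members are spanned by the *hat functions*, which equal one at one point of $F$ and zero at the others.

A *family* consists of a probability measure $\nu_i$ on $X_i$ for each row $i$, with expectation $E_i$. It is *consistent* if the law of each $x_j$ does not depend on $i$. It is *$D$-consistent* if $E_i\phi(x_j)$ does not depend on $i$ for any $j$ and any $\phi\in A(D_j)$. In either case its *cost* is $\sum_jE_if_j(x_j)$.

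When constructing $\nu_i$ we specify only the variables that occur in row $i$. Every other variable is drawn independently, with its law from a row in which it occurs.

**Proposition 1**

*(a) Every $D$-consistent family has cost at least $z(D)$.*

*(b) For every grid $D$ there is a finitely supported family such that $E_i\phi(x_j)$ does not depend on $i$ for continuous $\phi\in A(D_j)$, and $\sum_j\max_iE_if_j(x_j)\le z(D)$.*

*(c) The minimum cost of a consistent family is $z_\infty$, and $z(D)\to z_\infty$ as the mesh tends to zero.*

**PROOF.** (a) If $x_j$ is interior to a segment, let $\lambda_j(x_j)$ be its weights on the two entries bounding that segment. If $x_j\in D_j$, put weight one on a fixed entry equal to $(x_j,f_j(x_j))$. Each coordinate of $\lambda_j(\cdot)$ belongs to $A(D_j)$. Hence the mean of $\lambda(x)$ is the same for all rows. It lies in every $\operatorname{conv}(S_i)$, and its objective value is the cost of the family.

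(b) For each $i$, write an optimal $\bar\lambda$ as the mean of a finitely supported random $\lambda\in S_i$, and let $\nu_i$ be the law of $x(\lambda)$. For continuous $\phi\in A(D_j)$, the *SOS2* condition gives

$$
\phi(x_j(\lambda))=\sum_k\phi(d_j^k)\lambda_j^k,\qquad f_j(x_j(\lambda))\le\sum_kc_j^k\lambda_j^k .
$$

Taking expectations proves the claim.

(c) By (a), every consistent family costs at least $z_\infty$. Along any sequence of grids with mesh tending to zero, a subsequence of the families in (b) converges weakly. The limit is consistent, because continuous functions are uniform limits of their interpolants. By lower semicontinuity, its cost is at most the lower limit of $z(D)$ along the subsequence. Both claims follow. ∎

For continuous costs the same proof applies when each grid point is listed once. Section 4 uses the model only through this proposition, so its results also hold for the classical model of [10].

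Let $F\subseteq D_j$ contain $0$, $u_j$ and the breakpoints of $f_j$. To *round* $x_j$ to $F$ is to replace it at random by one of its two neighbors in $F$, with mean $x_j$. Points of $F$ are left unchanged. We will use two facts.

- By lower semicontinuity, rounding does not increase the expected cost.
- The probability of landing on a given point is a hat function of $x_j$. Hence, for the family in Proposition 1(b), the rounded variable has the same law in every row.

### 2.2 First Order Convergence

**Proposition 2** *For every packing problem, and for every elastic problem with continuous costs, there is a constant $C$ such that $z_\infty-z(D)\le Ch$ for all grids of mesh at most $h$.*

**PROOF.** For a packing problem, draw $\lambda\in S_i$ as in the proof of Proposition 1(b). For each $j$, choose entry $k$ with probability $\lambda_j^k$. If this entry is the left limit at the end of a segment, or the last entry, let $y_j$ be the left endpoint of that segment. Otherwise let $y_j=d_j^k$.

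Then $y\le x(\lambda)$, so $y\in X_i$, and $f_j(y_j)\le c_j^k+O(h)$. The law of $y_j$ depends only on $\bar\lambda$. We obtain a consistent family of cost at most $z(D)+O(h)$.

For an elastic problem, take the family in Proposition 1(b) and round every variable other than the slack variables to $D_j$. Each equation can be restored by moving its slack variables a distance $O(h)$. The resulting family is consistent. Since the costs are Lipschitz, it costs at most $z(D)+O(h)$. ∎

## 3 Convergence in the semicontinuous case

If a slack variable carries a fixed charge, an arbitrarily small correction can be expensive. We therefore round in a way that satisfies each row exactly, and then repair the laws with small probability.

### 3.1 Rounding at a Random Scale

**Lemma 1** *Suppose that $g$, $b$, $u$ and all breakpoints are integers. Let $x\in X_i$ and let $R$ be a positive integer. The variables with $g_{ij}\ne0$ can be rounded jointly, each $x_j$ to the multiples of $1/(R|g_{ij}|)$, so that the result always lies in $X_i$.*

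**PROOF.** The vector with coordinates $t_j=Rg_{ij}x_j$ lies in the polytope defined by $\lfloor t_j\rfloor\le\tau_j\le\lceil t_j\rceil$ and $\sum_j\tau_j\le Rb_i$, with equality if the row is an equation. This polytope is integral, so $t$ is the mean of a random integer point in it. ∎

The lemma rounds a variable to different grids in different rows. To reconcile them, we choose $R$ from a distribution that is almost invariant under multiplication by the coefficients. This is the classical device of averaging over a Følner set.

**Theorem 1**

*(a) Suppose that all $g_{ij}\in\{0,\pm1\}$, and let $q$ be a common denominator of $b$, $u$ and the breakpoints. Then $z(D)=z_\infty$ for the grid of multiples of $1/q$.*

*(b) For every elastic problem with lower semicontinuous costs there is a constant $C$ such that, for all sufficiently large $T$, some grid with at most $T$ segments per variable satisfies*

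$$
z_\infty-z(D)\le \frac{C}{\log T}.
$$

**PROOF.** (a) Scale the variables by $q$ and apply Lemma 1 with $R=1$ to the family in Proposition 1(b). The result is consistent and costs at most $z(D)$.

(b) Scale the variables and rows so that Lemma 1 applies. Let $Q=\prod_pp^{e_p}\ge2$ be a common multiple of the nonzero $|g_{ij}|$, and let $\kappa$ be the number of primes in this product. For a positive integer $K$, let $D$ consist of the multiples of $Q^{-(K+1)}$, and take the family in Proposition 1(b).

For a divisor $R$ of $Q^{K+1}$, let $\mu_j^R$ be the law of $x_j$ rounded to the multiples of $1/R$. It does not depend on the row. Now choose $R=\prod_pp^{k_p}$, with the $k_p$ independent and uniform on $\{0,\dots,Ke_p-1\}$. Let $\mu_j$ be the average of $\mu_j^R$.

If $g_{ij}\ne0$, multiplication by $|g_{ij}|$ increases $k_p$ by at most $e_p$. Thus $R|g_{ij}|$ divides $Q^{K+1}$, and the laws of $R$ and $R|g_{ij}|$ are at total variation distance at most $\kappa/K$.

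In row $i$, draw $R$ independently of $x$ and apply Lemma 1. The law of each rounded variable is then within $\kappa/K$ of $\mu_j$. By a maximal coupling, we can give each variable other than the slack variables the law $\mu_j$ while changing it with probability at most $\kappa/K$. Whenever a change occurs, reset the slack variables to satisfy the row.

The resulting family is consistent, and in each row a change occurs with probability at most $n\kappa/K$. Hence

$$
z_\infty\le z(D)+\frac{n^2\kappa}{K}\max_j(\sup f_j-\inf f_j).
$$

Since $D_j$ has $u_jQ^{K+1}$ segments, we may take $K$ of order $\log T$. ∎

### 3.2 A Matching Example with Fixed Charges

Write $[\,\cdot\,]$ for the indicator of a condition. Take variables $x,x'\in[0,3]$, $s,s'\in[0,6]$, $e\in[0,2]$ and $r\in[0,1]$, and let

$$
\begin{gathered}
\ell_1=2x+e+s-x'-4,\qquad \ell_2=x-x',\qquad \ell_3=s-s',\\
\ell_4=s+r-s'-\tfrac13,\qquad \ell_5=e,\qquad \ell_6=e-1,\qquad \ell_7=e-2.
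\end{gathered}
$$

The rows are $\ell_i=\sigma_i^+-\sigma_i^-$, with slack variables $\sigma_i^\pm\in[0,10]$. The objective is

$$
[r>0]+6\Big([0<x<2]+[0<s<5]+\sum_{i=1}^7\big([\sigma_i^+>0]+[\sigma_i^->0]\big)\Big). \tag{1}
$$

This problem is elastic, and only one of its constraint coefficients lies outside $\{0,\pm1\}$.

**Theorem 2** *Problem (1) has $z_\infty=z^*=13$. Every grid with at most $T$ segments per variable satisfies*

$$
z(D)\le13-\frac1{2\log_2T+12}.
$$

**PROOF.** The values $x=x'=e=2$, $s=s'=0$, $r=1/3$ give a solution of cost 13.

Consider a consistent family. Let $\eta$ be the sum of the probabilities of the events $0<x<2$, $0<s<5$, $e\notin\mathbb Z$, and $\ell_i\ne0$ under $\nu_i$ for $i\le4$. Since

$$
\sum_{k=0}^2\Pr(e\ne k)=2+\Pr(e\notin\mathbb Z),
$$

the cost is at least $13+6\eta-\Pr(r=0)$.

Let $\chi(v)=0$ if $v$ is a dyadic rational, and $\chi(v)=1$ otherwise. In row 1, suppose that $\ell_1=0$, $e\in\mathbb Z$, $x\notin(0,2)$ and $s\notin(0,5)$. If $s\ne0$ then $x=0$, because $x\ge2$ would give $x'\ge5$. Whether or not $s=0$, it follows that

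$$
\chi(x')=\chi(x)+\chi(s).
$$

Row 2 gives $E\chi(x')-E\chi(x)\le\nu_2(\ell_2\ne0)$. Therefore $E\chi(s)\le2\eta$, and row 3 gives $E\chi(s')\le3\eta$.

In row 4, if $r=\ell_4=0$ then $s-s'=1/3$, so $\chi(s)+\chi(s')\ge1$. Hence $\Pr(r=0)\le6\eta$, which proves $z_\infty=z^*=13$.

Now let $D$ have at most $T$ segments per variable. Some open subinterval of $(5,11/2)$ of length at least $1/(2T)$ contains no grid point of $s$. With $K=\lceil\log_2 6T\rceil$, it contains two consecutive multiples $a_1<a_2$ of $2^{-K}$. Choose $\beta\in(a_1,a_2)$ such that $a_0=\beta+1/3$ is a multiple of $2^{-K}$. Note that $a_0<6$, and put $p=1/(K+2)$.

For row 4, take

$$
(s,s',r)=
\begin{cases}
(a_0,\beta,0)&\text{with probability }p/2,\\
(\beta,a_0,2/3)&\text{with probability }p/2,\\
(0,0,1/3)&\text{with probability }1-p.
\end{cases}
$$

Then $\ell_4=0$, and $s$ and $s'$ have the same law. For row 3, take $s=s'$ with this law.

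For row 1, first draw a number $5+t$. With probability $1/2$ it is $a_0$. Otherwise it is $a_1$ or $a_2$, with conditional mean $\beta$. Let $t_k$ be the fractional part of $2^kt$, so that $t_K=0$. Choose $(x,x')$ uniformly among the $K+2$ steps of the closed walk

$$
0\to2+t_0\to2+t_1\to\dots\to2+t_K\to0 .
$$

We obtain $\ell_1=0$ by taking

- $(s,e)=(5+t,1)$ on the first step,
- $(s,e)=(0,2-\lfloor2t_k\rfloor)$ on the step from $2+t_k$ to $2+t_{k+1}$,
- $(s,e)=(0,0)$ on the last step.

Because the walk is closed, $x$ and $x'$ have the same law. For row 2, take $x=x'$ with this law. In rows 5 to 7, use the law of $e$ from row 1. In every row, let $\sigma_i^\pm$ be the positive and negative parts of $\ell_i$.

The only discrepancy between the rows is in the law of $s$, where row 1 replaces $\beta$ by $a_1$ and $a_2$. These three points are interior to one segment, so the family is $D$-consistent. Its cost is $13-p/2$, and $K\le\log_2T+4$. Proposition 1(a) completes the proof. ∎

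Thus accuracy $\varepsilon$ requires $2^{\Omega(1/\varepsilon)}$ breakpoints in this example, wherever they are placed. With continuous piecewise linear costs on the same constraints, $O(1/\varepsilon)$ breakpoints suffice.

## 4 Finite convergence for packing problems

We first give a way to turn equations with restricted domains into a packing problem. We then construct two blocks of equations. The first has a limit that no grid attains. The second can be active exactly when a given set of tiles covers the plane.

### 4.1 Systems and Penalties

A *system* has a finite set $V$ of unknowns. Each $v\in V$ has a domain $\Omega_v\subseteq[0,5]$, which is a finite union of closed intervals and points, and a 1-Lipschitz piecewise linear cost $c_v$ on $[0,5]$. The equations have the form

$$
\sum_{v\in V}\alpha_vv=\sum_{v\in V}\beta_vv'+\gamma,\qquad \alpha_v,\beta_v\in\{0,\dots,5\}, \tag{2}
$$

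with exactly three nonzero coefficients. A term in $v$ or $v'$ with a nonzero coefficient is an *occurrence* of $v$.

A *solution* of an equation assigns values to its three occurrences, each in its domain, so that (2) holds. The values of $v$ and $v'$ may differ. A *realization* of the system is a random solution of each equation. In our systems every equation has a solution and every unknown occurs. Let $q$ be a common denominator of the constants $\gamma$ and the endpoints of the domains.

For $M>0$, problem $\Pi(M)$ has variables $v,v'\in[0,5]$ for each $v\in V$. Its rows are the equations (2) relaxed to $\le$, together with the inequalities $v\le v'$. Its objective is

$$
\sum_{v\in V}c_v(v)+M\Big(\sum_{v\in V}\big(\operatorname{dist}(v,\Omega_v)+\operatorname{dist}(v',\Omega_v)\big)+\text{total slack of the rows}\Big). \tag{3}
$$

The total slack is an affine function, so (3) is separable, continuous and piecewise linear. In the variables $v$ and $5-v'$, this is a packing problem with coefficients in $\{0,\dots,5\}$. We keep $v'$ as the coordinate and reflect its grid accordingly.

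Given grids $D_v$, a realization has *defect at most $\eta$* if

$$
|E\phi(o)-E\phi(\tilde o)|\le\eta
$$

for all occurrences $o,\tilde o$ of the same unknown $v$ and all 1-Lipschitz $\phi\in A(D_v)$.

**Lemma 2** *Let $D$ be a grid for $\Pi(M)$.*

*(a) Let $F\subset[0,5]$ be finite and contain all points of $D$ and all breakpoints of the $c_v$. If, in some realization, the occurrences of each unknown give the same expectation to every function in $A(F)$, then $z(D)\le\sum_vEc_v(v)$.*

*(b) Suppose that $v$ and $v'$ have the same grid $D_v$, containing the breakpoints of $c_v$ and of $\operatorname{dist}(\cdot,\Omega_v)$. Then there are $\eta\ge0$ and a realization of defect at most $\eta$ such that, for any choice of an occurrence $o_v$ of each $v$,*

$$
z(D)\ge\sum_vEc_v(o_v)+\Big(\frac M{153q}-|V|\Big)\eta .
$$

**PROOF.** (a) Use the realization for the rows (2). In the row $v\le v'$, take $v=v'$ with the law of any occurrence of $v$. This family is $D$-consistent and has zero expected penalty.

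(b) We start with an error bound. Suppose that a point of $[0,5]^3$ has residual $\rho$ in an equation, and let $\delta$ be the sum of the distances of its coordinates from their domains. Move each coordinate to a nearest point of its domain. The new residual satisfies $|\rho'|\le|\rho|+5\delta$.

The new point lies in a box that is contained in the product of the domains and has vertices in $q^{-1}\mathbb Z^3$. On this box the residual ranges over an interval with endpoints in $q^{-1}\mathbb Z$. If $|\rho'|<1/q$, this interval contains zero. Since the three coefficients are nonzero integers, a solution is then within $\ell_1$ distance $|\rho'|$. If $|\rho'|\ge1/q$, every solution is within distance $15\le15q|\rho'|$. In both cases the original point is within distance $76q(|\rho|+\delta)$ of a solution.

Take the family in Proposition 1(b), and let $\pi$ be the expectation of the expression multiplying $M$ in (3). Each term of (3) has the same expectation in all rows, and each slack is nonnegative in its own row. In particular,

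$$
z(D)\ge\sum_vEc_v(v)+M\pi .
$$

In each row (2), move every sample to a nearest solution. The expected movement is at most $76q\pi$. In the row $v\le v'$ we have $E|v-v'|\le\pi$. The resulting realization therefore has defect at most $\eta=153q\pi$, and $|Ec_v(v)-Ec_v(o_v)|\le\eta$ for every occurrence. The inequality follows. ∎

### 4.2 A Transcendental Limit

The *rotation block* has unknowns $e,y,r,s,t$, with $1\in\Omega_e\subseteq\{0,1\}$ and

$$
\Omega_y=\{0\}\cup[3,5],\quad\Omega_r=[0,2],\quad\Omega_s=\{0\}\cup[4,5],\quad\Omega_t=\{0\}\cup[3,4].
$$

Its equations are

$$
y+r=5e',\qquad y=s'+t',\qquad4y=3s'+5t'. \tag{4}
$$

They encode a piecewise linear map with rational data that is conjugate to an irrational rotation. Maps of this kind were used by Boshernitzan [4] and Kari [9].

Let $E_1,E_2,E_3$ be the expectations for the three equations, let $P=E_1e'$, and put

$$
\iota(v)=\min\{v,1\},\qquad\theta=\frac{\log(5/4)}{\log(5/3)} .
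$$

Unique factorization shows that $\theta$ is irrational. By the Gelfond–Schneider theorem, an irrational quotient of logarithms of positive algebraic numbers is transcendental [1]. Hence $\theta$ is transcendental.

**Lemma 3**

*(a) Suppose that the grids of $y,s,t$ contain $1$ and have mesh at most $h\le1/4$. Every realization of (4) with defect at most $\eta$ satisfies*

$$
|E_3\iota(s')-\theta P|\le5\eta+4hP .
$$

*(b) Fix $P\in(0,1]$, with $P=1$ if $\Omega_e=\{1\}$. There is a realization in which all occurrences of each unknown have the same law and $E_3\iota(s')=\theta P$. For every finite $F$ there is also one in which they agree on $A(F)$ and $E_3\iota(s')<\theta P$.*

**PROOF.** Let $\psi(v)=\log(v/3)/\log(5/3)$ on $[3,5]$, and let $\psi=0$ on $[0,3]$. This function is 1-Lipschitz.

(a) The first equation gives $\iota(y)=e'$. Hence $E_2\iota(y)$ and $E_3\iota(y)$ are within $\eta$ of $P$. In each of the other two equations, $y\le5$ prevents $s'$ and $t'$ from both being nonzero, so $\iota(y)=\iota(s')+\iota(t')$.

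Put $\Psi=\psi(y)-\psi(s')-\psi(t')$. On solutions of the second equation $\Psi=0$, and on solutions of the third

$$
\Psi=\theta\iota(y)-\iota(s').
$$

Form $\hat\Psi$ by replacing $\psi$ with its interpolants on the three grids. These are 1-Lipschitz and vanish at zero. Thus $|E_2\hat\Psi-E_3\hat\Psi|\le3\eta$, and $|\hat\Psi-\Psi|\le2h\iota(y)$ on solutions of both equations. It follows that

$$
|E_3\iota(s')-\theta P|\le|E_3\Psi|+\eta\le4\eta+4h(P+\eta)\le5\eta+4hP .
$$

(b) Define $\Gamma(y)=5y/4$ on $[3,4)$ and $\Gamma(y)=3y/4$ on $[4,5)$. Any random $Y\in[3,5)$ gives a realization as follows. With probability $1-P$, all values are zero. Otherwise, take

- $(y,r,e')=(Y,5-Y,1)$ in the first equation,
- $y=Y$ in the second equation and $y=\Gamma(Y)$ in the third,
- in both of these, $(s',t')=(Y,0)$ if $Y\ge4$ and $(s',t')=(0,Y)$ if $Y<4$.

Then $E_3\iota(s')=P\Pr(Y\ge4)$. The only possible discrepancy is between the laws of $Y$ and $\Gamma(Y)$.

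Let $\mu$ have density $1/(y\log(5/3))$ on $[3,5)$, and let $J$ be the indicator of $[4,5)$. We have

$$
\psi\circ\Gamma-\psi=\theta-J. \tag{5}
$$

Thus $\psi$ carries $\mu$ to Lebesgue measure on $[0,1)$ and $\Gamma$ to the rotation by $\theta$. Consequently $\mu$ is invariant and ergodic, and $\int J\,d\mu=\theta$. Taking $Y$ with law $\mu$ proves the first assertion.

Let $W$ be the finite dimensional subspace of $L^2(\mu)$ spanned by the constants and the functions $\phi\circ\Gamma-\phi$ with $\phi\in A(F)$. We claim that $J\notin W$. Otherwise $J=c+\phi\circ\Gamma-\phi$ almost everywhere, and integration gives $c=\theta$. By (5), $\phi+\psi$ is then invariant, so it is constant almost everywhere. This is impossible, because $\phi$ is piecewise affine and $\psi$ is strictly concave on $[3,5]$.

The component $\zeta$ of $J$ orthogonal to $W$ is therefore nonzero, and it is bounded. For small $\varepsilon>0$, the function $1-\varepsilon\zeta$ is a probability density with respect to $\mu$. If $Y$ has this density, then $E\phi(\Gamma(Y))=E\phi(Y)$ for all $\phi\in A(F)$, while

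$$
\Pr(Y\ge4)=\theta-\varepsilon\|\zeta\|^2<\theta .\qquad∎
$$

**Theorem 3** *There is a packing problem with rational data, continuous costs, 10 variables and 8 rows for which $z_\infty$ is the transcendental number $\theta$, and $z(D)<z_\infty$ for every grid $D$.*

**PROOF.** Take (4) with $\Omega_e=\{1\}$, $c_s=\iota$ and all other costs zero. Here $q=1$ and $|V|=5$, and we let $M=1530$. Lemmas 2(a) and 3(b) give $z(D)<\theta$ for every grid. Lemmas 2(b) and 3(a) give $z(D)\ge\theta-4h$ for suitable grids of arbitrarily small mesh $h$. ∎

### 4.3 Encoding Tilings

A *Wang tile* is a unit square with colored edges. A tiling places translated copies of the tiles on the square lattice so that adjacent edges have equal colors. Berger [3] proved that it is undecidable whether a given finite set of Wang tiles admits a tiling of the plane. By compactness, a set that tiles a quadrant also tiles the plane.

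Number the tiles $1,\dots,l-1$, and encode tile $k$ by the horizontal binary word $1^k0^{l-k}$. A *window* is a binary matrix with 2 rows and $3l$ columns. It is *legal* if it consists of consecutive columns of the code of a correctly tiled rectangle of height 2 and width 4. All windows in the code of a tiling are legal.

**Lemma 4** *If some nonzero array in $\{0,1\}^{\mathbb N\times\mathbb N}$ has only legal windows and zero windows, then the tiles admit a tiling of the plane.*

**PROOF.** In a legal window, any $l$ consecutive entries of a row include a one. Shifting such a window by one row or one column therefore cannot give a zero window. Since the array is nonzero, all its windows are legal.

In a code, the pattern $01$ occurs exactly at the boundaries between tiles. Suppose that it occurs in columns $c,c+1$ of some row of the array. Consider the window that starts in column $c$ of this row and the next. Its columns $c+1,\dots,c+2l$ encode a correctly tiled $2\times2$ square. Moreover, both rows have the pattern $01$ starting in column $c$ and in column $c+l$. Induction from one occurrence of $01$ gives a tiling of a quadrant. ∎

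We store a pair of binary rows $(\xi_k)$, $(\xi_k')$ as the number whose base 5 digits are $1-\xi_k+2\xi_k'$. Each digit lies in $\{0,1,2,3\}$ and determines its two bits. Base 5 expansions with these digits are unique.

Let $\Omega_w$ be the union, over the legal windows and the zero window, of the intervals

$$
\Big[\omega,\ \omega+\tfrac34\,5^{-3l}\Big],\qquad\omega=\sum_{k=1}^{3l}(1-\xi_k+2\xi_k')5^{-k}.
$$

A number with digits in $\{0,1,2,3\}$ belongs to $\Omega_w$ exactly when its first $3l$ digits represent a legal or zero window.

The *tiling block* has unknowns $x,e,w,a$, with $\Omega_x=[0,1/4]$, $\Omega_e=\{0,1\}$ and $\Omega_a=\{0,1,2,3\}$. Its equations are

$$
5x=x'+e',\qquad5w=w'+a',\qquad w+x=2x'+\tfrac14 . \tag{6}
$$

We may take $q=4\cdot5^{3l}$. The block always has the constant realization

$$
x=e=0,\qquad w=\tfrac14,\qquad a=1. \tag{7}
$$

Let $P_0$ denote the probability that $e'=1$ in the first equation of (6).

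**Lemma 5**

*(a) If the tiles admit a tiling of the plane, then (6) has a realization with $P_0>0$ in which all occurrences of each unknown have the same law.*

*(b) If they do not, there are grids for $x,e,w,a$, containing the breakpoints of the distance functions, and a constant $C\ge0$ such that $P_0\le C\eta$ for every realization of defect at most $\eta$.*

**PROOF.** (a) The arrays $\xi\in\{0,1\}^{\mathbb Z^2}$ with only legal windows form a nonempty compact set that is invariant under translations. Averaging the translates of one array over large squares and taking a weak limit gives a translation invariant probability measure on this set. Put

$$
x_{ic}=\sum_{k\ge1}\xi_{i,c+k}5^{-k},\qquad w_{ic}=2x_{i+1,c}-x_{ic}+\tfrac14 .
$$

For the three equations use, respectively,

$$
\begin{aligned}
(x,x',e')&=(x_{00},x_{01},\xi_{01}),\\
(w,w',a')&=(w_{00},w_{01},1-\xi_{01}+2\xi_{11}),\\
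(w,x,x')&=(w_{00},x_{00},x_{10}).
\end{aligned}
$$

Translation invariance gives equal laws and $P_0\ge1/l$.

(b) Consider the grids of multiples of $1/(2qk)$ for $k=1,2,\dots$. They contain the required breakpoints. We first show that, for some $k$, defect zero implies $P_0=0$.

Suppose instead that for every $k$ there is a realization with defect zero and $P_0>0$. Along a subsequence, the supports of the three random solutions converge in the Hausdorff metric to compact sets of solutions. The first set contains a point with $e'=1$.

Two laws that agree on all hat functions have supports within twice the mesh of each other. In the limit sets, all occurrences of $x$ therefore range over one set $B_x$, and all occurrences of $w$ range over one set $B_w$.

Iterating the first equation shows that every member of $B_x$ has a base 5 expansion with digits in $\{0,1\}$. Some $x^{(1)}\in B_x$ has first digit one. Iterating the second equation shows that every member of $B_w$ has digits in $\{0,1,2,3\}$, and that all shifts of its expansion belong to $B_w\subseteq\Omega_w$.

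Given $x^{(i)}\in B_x$, the third equation supplies $x^{(i+1)}\in B_x$ with

$$
2x^{(i+1)}-x^{(i)}+\tfrac14\in B_w .
$$

Since $1/4=\sum_{k\ge1}5^{-k}$, this number stores the digit sequences of $x^{(i)}$ and $x^{(i+1)}$. The digits of $x^{(1)},x^{(2)},\dots$ thus form a nonzero array with only legal and zero windows. Lemma 4 gives a tiling, which is a contradiction.

Fix a grid on which defect zero implies $P_0=0$. Associate with each realization the vector consisting of $P_0$ and the expectations of all hat functions at all occurrences. These vectors form a polytope $Z$, because the solutions of each equation form a finite union of polytopes on which these functions are affine.

Defect zero is a linear system $Hy=0$ in the vector $y\in Z$, and it is satisfied by (7). Hoffman's error bound [8] states that the distance from any $y\in Z$ to the nonempty polytope $\{y\in Z:Hy=0\}$ is at most a constant times $\|Hy\|$. Defect at most $\eta$ gives $\|Hy\|=O(\eta)$, since the finitely many hat functions are Lipschitz. As $P_0$ vanishes on that polytope, $P_0\le C\eta$. ∎

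### 4.4 Undecidability

We now attach two rotation blocks, with opposite costs, to the tiling block. Their limits cancel. However, if the tiling block can be active, the first rotation block gains a positive amount on every finite grid.

**Theorem 4** *There is a fixed system of 21 packing constraints in 24 variables, with coefficients in $\{0,\dots,5\}$, with the following property. From any finite set of Wang tiles one can compute continuous piecewise linear costs with rational data such that*

*(a) $z_\infty=z^*=0$, and*

*(b) some grid satisfies $z(D)=0$ if and only if the tiles admit no tiling of the plane.*

*Consequently it is undecidable whether some grid satisfies $z(D)=z^*$, even for these constraints and under the promise that $z_\infty=z^*=0$.*

**PROOF.** Combine (6) with two copies of (4), where the three blocks share only the unknown $e$, with $\Omega_e=\{0,1\}$. Let $s_1$ and $s_2$ be the copies of $s$. Put $c_{s_1}=\iota$ and $c_{s_2}=-\iota$, and let all other costs be zero.

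The system has 12 unknowns and 9 equations. Take $\Pi(M)$ with $M=24\cdot153q$. It has 24 variables and 21 rows, and only its objective depends on the tiles.

The values (7), with all other unknowns zero and $v'=v$, give a feasible solution of cost zero. Hence $z^*\le0$.

Consider a grid that satisfies the hypotheses of Lemmas 2(b) and 3(a), and take the realization and the number $\eta$ from Lemma 2(b). Let $P_1$ and $P_2$ be the values of $P$ in the two rotation blocks. The numbers $P_0,P_1,P_2$ are means of occurrences of $e$, so any two differ by at most $\eta$. The two lemmas give

$$
\begin{aligned}
z(D)&\ge\theta(P_1-P_2)-10\eta-4h(P_1+P_2)+12\eta\\
&\ge\eta-4h(P_1+P_2).
\end{aligned}\tag{8}
$$

In particular $z(D)\ge-8h$. Letting $h\to0$ proves (a).

Suppose that there is no tiling. Use the grids of Lemma 5(b) for $x,e,w,a$. Then $P_1,P_2\le(C+1)\eta$, where $C$ does not depend on the remaining grids. Choosing $h\le1/(8C+8)$ in (8) gives $z(D)\ge0$, and so $z(D)=0$.

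Suppose that there is a tiling. Let $D$ be any grid, and let $F$ be as in Lemma 2(a). Realize the tiling block by Lemma 5(a). Apply Lemma 3(b) with $P=P_0>0$, using its second realization in the first rotation block and its first realization in the second. All occurrences of each unknown then agree on $A(F)$, and Lemma 2(a) gives

$$
z(D)\le E\iota(s_1)-E\iota(s_2)<\theta P_0-\theta P_0=0 .
$$

This proves (b). The last assertion follows from Berger's theorem. ∎

**Corollary 1** *Among the instances of Theorem 4 for which some grid gives $z(D)=z^*$, the least number of segments in such a grid is not bounded by any computable function of the input length.*

**PROOF.** For a given $T$, the existence of a grid with at most $T$ segments per variable and $z(D)\ge0$ is a first order sentence over the ordered field of real numbers. Indeed, Carathéodory's theorem expresses membership in $\operatorname{conv}(S_i)$ with a bounded number of points. Such sentences are decidable [11]. A computable bound on $T$ would therefore decide the problem in Theorem 4. ∎

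The instances themselves can be solved in polynomial time, by enumerating one segment for each of the 24 variables and solving the resulting linear programs.

## 5 Conclusions

Adding breakpoints turns the one row relaxations of [10] and [12] into a hierarchy of bounds. For rational data and coefficients in $\{0,\pm1\}$, as in transportation problems, the hierarchy reaches its limit on an explicit grid. A single coefficient equal to 2 can prevent this.

Although the same cuts apply to continuous and lower semicontinuous costs, the two cases behave differently under refinement. For elastic problems, accuracy $\varepsilon$ takes $O(1/\varepsilon)$ breakpoints with continuous costs and $2^{\Theta(1/\varepsilon)}$ in the worst case with fixed charges. For packing problems the bounds converge at a first order rate, but whether a finite grid closes the gap is undecidable even with continuous costs.

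All of these results concern cuts derived from the original rows. We have not treated cuts from aggregated rows, nor the rate of convergence for general problems that are neither packing nor elastic.

## References

[1] A. Baker, Transcendental Number Theory, Cambridge University Press, 1975.

[2] H. Bauermeister, E. Laude, T. Möllenhoff, M. Moeller, D. Cremers, Lifting the convex conjugate in Lagrangian relaxations: a tractable approach for continuous Markov random fields, arXiv:2107.06028.

[3] R. Berger, The undecidability of the domino problem, Mem. Amer. Math. Soc. 66 (1966).

[4] M. Boshernitzan, Dense orbits of rationals, Proc. Amer. Math. Soc. 117 (1993) 1201–1203.

[5] S. Dash, O. Günlük, R. Hildebrand, Binary extended formulations, arXiv:1801.01208.

[6] A. Fix, S. Agarwal, Duality and the continuous graphical model, European Conference on Computer Vision, 2014.

[7] B. Gendron, L. Gouveia, Reformulations by discretization for piecewise linear integer multicommodity network flow problems, Report CIRRELT-2014-01, 2014.

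[8] A. J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952) 263–265.

[9] J. Kari, A small aperiodic set of Wang tiles, Discrete Math. 160 (1996) 259–264.

[10] A. B. Keha, I. R. de Farias Jr., G. L. Nemhauser, A branch-and-cut algorithm without binary variables for nonconvex piecewise linear optimization, Oper. Res. 54 (2006) 847–858.

[11] A. Tarski, A Decision Method for Elementary Algebra and Geometry, University of California Press, 1951.

[12] J. P. Vielma, A. B. Keha, G. L. Nemhauser, Nonconvex, lower semicontinuous piecewise linear optimization, Discrete Optim. 5 (2008) 467–488.

[13] Z. Wang, M. Navascués, Two dimensional translation-invariant probability distributions: approximations, characterizations and no-go theorems, arXiv:1703.05640.

[14] M. Zhao, I. R. de Farias Jr., The piecewise linear optimization polytope: new inequalities and intersection with semi-continuous constraints, Math. Program. 141 (2013) 217–255.
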